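# Traps at Infinity in the Cayley Parametrization of the Stiefel Manifold: A Sharp Threshold at $N=2p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cayley parametrization of Kume and Yamada replaces optimization over the Stiefel manifold $\mathrm{St}(p,N)$ by optimization over one vector space, and sends a singular-point set to infinity. We ask whether this set can stop a descent method at a non-stationary point. The answer changes at $N=2p$. For $N\le 2p$, gradient descent converges to a non-stationary point for an open set of costs and initial points, even when the cost is the squared distance to a given frame. Restricting the parameter to a large ball does not remove this trap. For $N>2p$ and a generic cost, every local minimizer over a large ball is a local minimizer of the original problem. Gradient descent, with a penalty acting only outside that ball, finds one from almost every initial point. Without the penalty, we prove that almost no orbit converges to the largest stratum of the singular-point set.

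## 1. Introduction

For $1\le p<N$, let $\mathrm{St}(p,N):=\{U\in\mathbb R^{N\times p}\mid U^{\mathsf T}U=I_p\}$ and $q:=N-p$. We study the following problem.

**Problem 1.1.** For a $C^\infty$ function $f:\mathbb R^{N\times p}\to\mathbb R$, find a local minimizer of $f$ over $\mathrm{St}(p,N)$.

Kume and Yamada [1] transfer this problem to the vector space

$$Q:=Q_{N,p}:=\left\{V=\begin{bmatrix}A&-B^{\mathsf T}\\ B&0\end{bmatrix}\ \middle|\ A=-A^{\mathsf T}\in\mathbb R^{p\times p},\ B\in\mathbb R^{q\times p}\right\}$$

with the Frobenius inner product. Let $J$ consist of the first $p$ columns of $I$, and let $\operatorname{Cay}(V):=(I-V)(I+V)^{-1}$. For a center point $S\in\mathrm O(N)$, their parametrization is $V\mapsto S\operatorname{Cay}(V)J$. After replacing $f$ by $f(S\,\cdot)$, we may take $S=I$:

$$\Phi^{-1}(V)=\operatorname{Cay}(V)J=2\begin{bmatrix}I_p\\-B\end{bmatrix}M^{-1}-J,\qquad M:=I_p+A+B^{\mathsf T}B. \tag{1}$$

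Put

$$E_k:=\{U\in\mathrm{St}(p,N)\mid\dim\ker(U+J)=k\}.$$

Then $\Phi^{-1}$ is a diffeomorphism from $Q$ onto the open dense set $E_0$ [1, Section 2.1]. The complement $E_1\cup\dots\cup E_p$ is the *singular-point set*. The basic algorithm in [1] is gradient descent for $F:=f\circ\Phi^{-1}$:

$$V_{n+1}=V_n-\gamma\nabla F(V_n),\qquad U_n:=\Phi^{-1}(V_n). \tag{2}$$

For a small stepsize, $\nabla F(V_n)\to0$. If $V_n$ is unbounded, this does not show that $U_n$ approaches stationarity.

The *singular-point issue* is described in [1, Section 3.3] as slow convergence when a minimizer lies near the singular-point set. It is remedied in [2] by moving the center point, as in the dynamic trivializations of [3]. The theory in [4] compares stationary points and local minimizers at finite parameter values, where a diffeomorphism causes no difficulty. The criterion in [5] excludes spurious minima at infinity by assuming that gradient trajectories are bounded, which is the property in doubt here.

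In this paper, we ask: *for which $(p,N)$ can the singular-point set trap descent at a non-stationary point, in a way that survives perturbation of the cost and the initial point?* This set has codimension $N-p$, so one might expect generic orbits to pass around it whenever $N-p\ge2$. This expectation is false.

Besides (2), we consider a safeguard against large parameters. Fix a smooth $\chi:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$, has $\chi'>0$ on $(0,\infty)$, is unbounded, and has bounded $\chi'$ and $\chi''$. For $R\in\mathbb N$, *guarded gradient descent* is (2) with $F$ replaced by

$$F_R(V):=F(V)+\chi(\|V\|-R).$$

It agrees with (2) on the ball $\mathcal B_R:=\{V\in Q\mid\|V\|\le R\}$. A statement holds for *generic* $f$ if, for every smooth $f_0$, it holds for $f=f_0+\langle C,\cdot\rangle$ with almost every $C\in\mathbb R^{N\times p}$.

**Theorem 1.2 (The threshold).** In the following, $\gamma>0$ is any sufficiently small stepsize and $R$ is any sufficiently large integer.

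(a) Let $N\le2p$. There is a $C^2$-open set of costs, containing a function $\frac12\|U-U^\star\|^2$ with $U^\star\in\mathrm{St}(p,N)$, each of which has a non-stationary point $U_*\in E_1$ such that:

- (i) $F$ has a local minimizer over $\mathcal B_R$ whose image tends to $U_*$ as $R\to\infty$;
- (ii) guarded gradient descent stays away from all stationary points of $f$ for a nonempty open set of $V_0$;
- (iii) the iteration (2) satisfies $U_n\to U_*$ for a nonempty open set of $V_0$.

(b) Let $N>2p$. For generic $f$:

- (i) every local minimizer of $F$ over $\mathcal B_R$ is mapped to a solution of Problem 1.1;
- (ii) guarded gradient descent converges to a solution of Problem 1.1 for almost every $V_0$;
- (iii) for almost every $V_0$, the sequence $(U_n)$ in (2) either converges to a solution of Problem 1.1 or has a cluster point in $E_2\cup\dots\cup E_p$.

Thus the threshold is exact for local minimizers over balls, for guarded gradient descent, and for convergence of (2) to $E_1$. We do not exclude the second alternative in (b)(iii), which concerns a set of codimension $2(N-p)+1$. For right orthogonal invariant costs, the main application in [1], we also give a quantitative guarantee without genericity (Corollary 4.2).

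**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector. We put $s\wedge t:=st^{\mathsf T}-ts^{\mathsf T}$, and $\hat y:=(0,y)\in\mathbb R^N$ for $y\in\mathbb R^q$. The $C^2$ topology measures $f$, $\nabla f$ and $\nabla^2f$ on $\mathrm{St}(p,N)$. With maxima over $\mathrm{St}(p,N)$, let

$$\Lambda:=\max\|\nabla^2f\|_2+\max\|\nabla f\|_2.$$

Then $\|\nabla F\|\le2\sqrt p\,\Lambda$ and $\|\nabla^2F\|_2\le4\Lambda$ (see (13) below and [1, Appendix H]). We always assume $\gamma<1/(4\Lambda+\sup\chi'+\sup|\chi''|)$. In particular, $\sum_n\|\nabla F(V_n)\|^2<\infty$ along (2).

## 2. The singular-point set in Cayley coordinates

### 2.1. Strata and their product structure

The stratification by the sets $E_k$ is classical [6]. To express it in Cayley coordinates, we use a special case of the composition law for Cayley transforms.

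**Lemma 2.1.** If $W,Z$ are skew-symmetric and $ZWZ=0$, then

$$\operatorname{Cay}\big(W+(I-W)Z(I+W)\big)=\operatorname{Cay}(W)\operatorname{Cay}(Z).$$

*Proof.* Let $V$ be the argument on the left. Then

$$(I+V)(I+W)^{-1}(I+WZ)=(I+(I-W)Z)(I+WZ)=I+Z.$$

Hence

$$2(I+V)^{-1}-I=(I+W)^{-1}\big[2I+2WZ-(I+W)(I+Z)\big](I+Z)^{-1}.$$

The bracket equals $(I-W)(I-Z)$. ∎

**Proposition 2.2 (Local product structure).** Let $1\le k\le p$.

(a) $E_k$ is an embedded submanifold of codimension $kq+k(k-1)/2$. For $u\in E_k$, let $a_u\in\mathbb R^{p\times k}$ be an orthonormal basis of $\ker(u+J)$, chosen locally as a smooth function of $u$. Then $W_u:=\Phi(u(I_p-2a_ua_u^{\mathsf T}))$ is well defined and $W_uJa_u=0$.

(b) Put $D_u:=\operatorname{diag}(a_u,I_q)$, and let $J_k$ consist of the first $k$ columns of $I_{k+q}$. The mapping

$$\Theta(u,Y):=u+\operatorname{Cay}(W_u)D_u(Y+J_k)a_u^{\mathsf T}$$

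from $E_k\times\mathrm{St}(k,k+q)$ to $\mathrm{St}(p,N)$ is a local diffeomorphism at each $(u,-J_k)$. Its value lies in $E_0$ if and only if $Y=\operatorname{Cay}(\nu)J_k$ for some $\nu\in Q_{k+q,k}$. In that case,

$$\Phi(\Theta(u,Y))=W_u+(I-W_u)D_u\nu D_u^{\mathsf T}(I+W_u). \tag{3}$$

(c) If a sequence in $Q$ satisfies $\Phi^{-1}(V_n)\to U_*\in E_k$ and $\|V_n\|\,\|\nabla F(V_n)\|\to0$, then $U_*$ is a critical point of $f|_{E_k}$.

*Proof.* See Appendix A. ∎

### 2.2. The cost function near the largest stratum

For $k=1$, the matrix $\nu$ is determined by its lower left block $y\in\mathbb R^q$. Formula (3) becomes

$$V=W_u+L_uy,\qquad L_uy:=\big((I-W_u)\hat y\big)\wedge Ja_u.$$

Let $B_u$ be the lower left block of $W_u$. Since $B_ua_u=0$,

$$\|L_uy\|^2=2y^{\mathsf T}\Gamma_uy,\qquad\Gamma_u:=I_q+B_uB_u^{\mathsf T},\qquad\operatorname{rank}B_u\le p-1. \tag{4}$$

The vector $z:=y/|y|^2$ is a smooth coordinate for $Y$ near $-J_1$, because $Y+J_1=2(|z|^2,-z)/(1+|z|^2)$.

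Let $U_*$ be a critical point of $f|_{E_1}$. We drop the subscript $u$ when $u=U_*$. Choose coordinates $w$ on $E_1$ centered at $U_*$, and write $f\circ\Theta=\tilde f(w,z)$. The normal derivative $d:=\partial_z\tilde f(0,0)$ is given by

$$d^{\mathsf T}z=-2\langle\nabla f(U_*),\operatorname{Cay}(W)\hat za^{\mathsf T}\rangle. \tag{5}$$

The point $U_*$ is stationary over $\mathrm{St}(p,N)$ if and only if $d=0$. On $\mathcal N\setminus\{0\}$, where $\mathcal N:=L\mathbb R^q\subset Q$, define the *profile*

$$h(Ly):=d^{\mathsf T}y/|y|^2.$$

It is odd and homogeneous of degree $-1$. If $d\ne0$, its gradient never vanishes. Let $\Pi$ be the orthogonal projection onto $\mathcal N$.

**Lemma 2.3 (Local estimates).** Suppose that $U_*$ is a nondegenerate critical point of $f|_{E_1}$ and $d\neq0$. Put $r:=\|V\|$, $g:=\nabla F(V)$, $\delta:=|w|+|z|$ and $\theta:=Ly/\|Ly\|$. For small $\delta$, we have $|z|\asymp1/r$ and

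$$\|V-Ly\|=O(\delta r),\qquad F(V)=\tilde f(w,0)+h(Ly)+O(\delta/r), \tag{6}$$

$$\Pi g=\nabla h(Ly)+O\big(\delta(\|g\|+r^{-2})\big), \tag{7}$$

$$r^2\|g\|\ge\|\nabla h(\theta)\|-O(\delta),\qquad\delta=O(r\|g\|). \tag{8}$$

The constants are locally uniform in $f$ for the $C^2$ topology.

*Proof.* The relations $L_u=L+O(|w|)$ and $\partial_z\tilde f=d+O(\delta)$ give $|z|\asymp 1/r$ and (6). Differentiating $F(W_u+L_uy)=\tilde f(w,y/|y|^2)$ in $y$ gives

$$L_u^*g=L^*\nabla h(Ly)+O(\delta r^{-2}).$$

This proves (7), and hence the first part of (8). In particular, $1/r=O(r\|g\|)$. Differentiating in $w$ gives $|\partial_w\tilde f|=O(r\|g\|)$. By nondegeneracy, $|w|=O(|\partial_w\tilde f|+|z|)$, which proves the second part of (8). ∎

### 2.3. Generic cost functions

**Lemma 2.4.** For generic $f$, the following hold.

(a) For each $k\ge0$, the critical points of $f|_{E_k}$ are nondegenerate and have distinct values. Every $F_R$ with $R\in\mathbb N$ has only nondegenerate critical points.

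(b) For $k\ge1$, every critical point $U$ of $f|_{E_k}$ satisfies $(I-UU^{\mathsf T})\nabla f(U)\ne0$.

(c) At every critical point of $f|_{E_1}$, the function $h+\frac12\|\cdot\|^2$ has only nondegenerate critical points on $\mathcal N\setminus\{0\}$.

*Proof.* The pairs $(u,X)$ with $u\in E_k$ and $X\perp T_uE_k$ form a manifold of dimension $Np$. A point $u$ is critical for $f|_{E_k}$ exactly when $C=X-\nabla f_0(u)$ for such a pair, and then $X=\nabla f(u)$. A smooth mapping between manifolds of equal dimension sends null sets to null sets. By Fubini's theorem, it suffices to check a condition on critical points for fixed $u$ and almost every $X$.

Replacing $X$ by $X-su$ adds $\frac s2\|\cdot-u\|^2$, up to a constant, to $f$ on $\mathrm{St}(p,N)$. The Hessian at $u$ is therefore degenerate for only finitely many $s$. The same argument applies to $f+\chi(\|\Phi\|-R)$ on $E_0$.

Nondegenerate critical points lie on countably many smooth local branches $u_i(C)$. The difference of the values at two distinct critical points has gradient $u_i-u_j\neq0$ with respect to $C$. It thus vanishes only on a null set. This proves (a).

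By Proposition 2.2(b), $\operatorname{Cay}(W_u)\hat ya^{\mathsf T}\notin T_uE_k$ for $y\neq0$ and any column $a$ of $a_u$. Hence almost every $X$ has nonzero inner product with this matrix. Its columns are orthogonal to those of $u$, which proves (b).

Likewise, for $k=1$ the linear mapping $X\mapsto d$ is onto $\mathbb R^q$. In the coordinate $z$, the function in (c) is $d^{\mathsf T}z+z^{\mathsf T}\Gamma z/|z|^4$. By Sard's theorem, it is a Morse function for almost every $d$. ∎

## 3. Traps at infinity for $N\le2p$

**Proposition 3.1 (A criterion for a trap).** Let $U_*$ be a nondegenerate local minimizer of $f|_{E_1}$. Suppose that the restriction of $h$ to the unit sphere of $\mathcal N$ has a nondegenerate local minimizer $\theta_*$ with $h_*:=h(\theta_*)>0$. (For $q=1$, only positivity is required.) Then there are $\gamma_0>0$ and a nonempty open set $\mathcal T_f\subset Q$ such that the following hold for $\gamma\le\gamma_0$.

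(a) If $V_0\in\mathcal T_f$, then (2) stays in $\mathcal T_f$ and $U_n\to U_*$.

(b) Statements (i) and (ii) of Theorem 1.2(a) hold.

(c) Every sequence with $\theta=\theta_*$, $r\to\infty$ and $r|w|^2\to0$ eventually lies in $\mathcal T_f$.

(d) The hypotheses persist on a $C^2$-neighborhood of $f$. On this neighborhood, $\gamma_0$ can be taken constant and $\{(f,V)\mid V\in\mathcal T_f\}$ is open.

*Proof.* See Appendix B. ∎

We apply this criterion to the cost used in [1, Section 4.2]. The center point recommended in [1, Theorem 2.7] always produces an initial parameter with $A=0$. The next theorem covers every such parameter except $V_0=0$.

**Theorem 3.2 (Failure for the squared distance).** Let $N\le2p$, and let $V_0\ne0$ have $A=0$. There is $U^\star\in\mathrm{St}(p,N)$ such that $f(U)=\frac12\|U-U^\star\|^2$ satisfies the hypotheses of Proposition 3.1, and the iteration (2) enters $\mathcal T_f$ for every $\gamma\le\gamma_0$. For each such $\gamma$, convergence to a non-stationary point persists under small perturbations of $(f,V_0)$.

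*Proof.* Here $q\le p$. Conjugation by $\mathrm O(p)\times\mathrm O(q)$ is an isometry of $Q$ and induces an isometry of $\mathrm{St}(p,N)$. By a singular value decomposition, we may therefore assume that $V_0$ lies in

$$\mathcal D:=\{V\mid A=0,\ B=[\operatorname{diag}(b_1,\dots,b_q)\ \ 0]\},$$

with all $b_i\ge0$ and $b_1>0$. Write $b_i=\tan(t_i/2)$. By (1), the corresponding frame $U(t)$ has $i$th column $\cos t_i\,e_i-\sin t_i\,e_{p+i}$ for $i\le q$, and $e_i$ for $i>q$. For a small $\tau>0$, less than the initial value of $t_1$, put

$$U^\star:=U(t^\star),\quad t^\star:=(\pi+\tau,\tfrac{2\pi}3,\dots,\tfrac{2\pi}3),\qquad U_*:=U(\pi,\tfrac{2\pi}3,\dots,\tfrac{2\pi}3)\in E_1.$$

Then $a=e_1$ and

$$\nabla f(U_*)=\big((\cos\tau-1)e_1-\sin\tau\,e_{p+1}\big)e_1^{\mathsf T}.$$

Differentiating $(u+J)a_u=0$ shows that every $\dot u\in T_{U_*}E_1$ has $\dot ue_1\in\operatorname{ran}(U_*+J)$. This range is orthogonal to $e_1$ and $e_{p+1}$, so $U_*$ is critical on $E_1$. The Hessian of $f|_{E_1}$ at $U_*$ is the identity for $\tau=0$, and is thus positive definite for small $\tau$.

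From (4) and (5),

$$\Gamma=\operatorname{diag}(1,4,\dots,4),\qquad d=2\sin\tau\,e_1.$$

For $y=(1,s)$ with $s\in\mathbb R^{q-1}$, it follows that

$$h\left(\frac{Ly}{\|Ly\|}\right)=2\sqrt2\sin\tau\,\frac{\sqrt{1+4|s|^2}}{1+|s|^2}=2\sqrt2\sin\tau\,\big(1+|s|^2+O(|s|^4)\big). \tag{9}$$

So Proposition 3.1 applies with $\theta_*=Le_1/\sqrt2$.

The space $\mathcal D$ is the common fixed space of the conjugations by diagonal sign matrices whose entries $i$ and $p+i$ agree for $i\le q$. These isometries preserve $F$. Hence (2) stays in $\mathcal D$, where $F=\sum_i(1-\cos(t_i-t_i^\star))$ and the update is

$$b_i\ \longmapsto\ b_i-\gamma\,\frac{\sin(t_i-t_i^\star)}{1+b_i^2}.$$

Each of these mappings is increasing, since $4\Lambda\gamma<1$. For $i\ge2$, $b_i$ converges geometrically to $\sqrt3$. The coordinate $b_1$ increases to infinity, by at most $\gamma$ per step.

Finally, $V_n=W_u+L_u(b_1e_1)$ with $u=U(\pi,t_2,\dots,t_q)$. Thus $\theta=\theta_*$ and $r|w|^2\to0$. Parts (c) and (d) of Proposition 3.1 complete the proof. ∎

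This proves Theorem 1.2(a).

**Remark 3.3.**

(a) (Origin of the threshold). By (4), the Frobenius norm can stretch at most $p-1$ of the $q$ directions normal to $E_1$. In (9), all $q-1$ directions orthogonal to the direction of escape are stretched, which makes turning aside more expensive than moving outward. This requires $q-1\le p-1$.

(b) (Line search and stopping). Armijo backtracking accepts every sufficiently small initial stepsize, so Theorem 3.2 also covers that setting of the algorithm tested in [1]. Along the trapped orbit, the test $\|\nabla F(V_n)\|<\epsilon$ of [1, Problem 1.5] is eventually passed for every $\epsilon>0$. Meanwhile, the norm of the Riemannian gradient of $f$ tends to $\sin\tau$.

## 4. Absence of traps for $N>2p$

### 4.1. Second-order points on spheres

For $\lambda\ge0$, consider the conditions

$$\nabla F(V)=-\lambda V,\qquad\nabla^2F(V)[\Delta,\Delta]\ge-\lambda\|\Delta\|^2\quad(\Delta\in Q,\ \Delta\perp V). \tag{10}$$

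They hold, for some $\lambda\ge0$, at every local minimizer of $F$ over a ball $\mathcal B_R$ and at every local minimizer of $F_R$.

When $N>2p$, the matrix $B^{\mathsf T}$ always has a nonzero kernel. We use a kernel vector to build a test direction for (10). This device is familiar from the analysis of Burer–Monteiro factorizations [7].

**Theorem 4.1 (Bounds at second-order points).** Let $N>2p$, and let $f$ be arbitrary. If (10) holds with $0<\lambda\le\Lambda$, then $U=\Phi^{-1}(V)$ satisfies

$$\|V\|\le c_p(\Lambda/\lambda)^{1/3},\qquad\|(I-UU^{\mathsf T})\nabla f(U)\|\le c_p\Lambda(\lambda/\Lambda)^{1/8},$$

where $c_p$ depends only on $p$.

*Proof.* See Appendix C. ∎

**Corollary 4.2 (Right orthogonal invariant costs).** Let $N>2p$ and $0<\lambda\le\Lambda$. Suppose that $f(UO)=f(U)$ for all $U\in\mathrm{St}(p,N)$ and $O\in\mathrm O(p)$. At the image of every second-order stationary point of $F+\frac\lambda2\|\cdot\|^2$, the Riemannian gradient of $f$ has norm at most $c_p\Lambda(\lambda/\Lambda)^{1/8}$.

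*Proof.* The invariance makes $U^{\mathsf T}\nabla f(U)$ symmetric. The Riemannian gradient is therefore $(I-UU^{\mathsf T})\nabla f(U)$. ∎

**Corollary 4.3 (Generic costs).** For $N>2p$ and generic $f$, the set of all $V$ satisfying (10) for some $\lambda\ge0$ is bounded.

*Proof.* Suppose that $(V_j,\lambda_j)$ satisfy (10) and $\|V_j\|\to\infty$. After passing to a subsequence, $\Phi^{-1}(V_j)\to U_*\in E_k$ with $k\ge1$. Since $\nabla F$ is bounded, $\lambda_j\to0$. Theorem 4.1 gives

$$\|V_j\|\,\|\nabla F(V_j)\|=\lambda_j\|V_j\|^2\to0,\qquad(I-U_*U_*^{\mathsf T})\nabla f(U_*)=0.$$

Both conclusions are immediate along indices with $\lambda_j=0$. By Proposition 2.2(c), $U_*$ is critical on $E_k$. This contradicts Lemma 2.4(b). ∎

**Remark 4.4 (Genericity is needed in Corollary 4.3).** Take $p=2$, any $N\geq 3$, and $0<\tau<\pi/2$. Let $f=\frac12\|U-U^\star\|^2$ with $U^\star=J(-\cos\tau\,I_2+\sin\tau\,e_2\wedge e_1)$. For $A=\alpha\,e_2\wedge e_1$, formula (1) gives

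$$F=\text{const}+2\,\frac{(2+\|B\|^2)\cos\tau+2\alpha\sin\tau}{\alpha^2+\det(I_2+B^{\mathsf T}B)}.$$

For every large $\alpha$, the point with $B=0$ is a local minimizer over the ball of radius $\sqrt2\alpha$. Its image tends to the non-stationary point $-J$.

### 4.2. Convergence of gradient descent

**Fact 4.5 ([8]).** Suppose that a $C^2$ function on a Euclidean space has an $\ell$-Lipschitz gradient, and let $0<\gamma<1/\ell$. The gradient step is a diffeomorphism. Moreover, the initial points whose orbits converge to a critical point with a negative Hessian eigenvalue form a null set.

*Proof of Theorem 1.2(b)(i) and (ii).* Take $R$ larger than the bound in Corollary 4.3. All local minimizers of $F$ over $\mathcal B_R$, and all local minimizers of $F_R$, then lie in the interior of $\mathcal B_R$. Their images solve Problem 1.1, because $\Phi^{-1}$ is a diffeomorphism onto an open set.

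The function $F_R$ is coercive and, by Lemma 2.4(a), Morse. Each guarded orbit is therefore bounded, and its cluster set is a connected set of isolated critical points. Hence it converges. By Fact 4.5, the limit is a local minimizer for almost every $V_0$. ∎

The unguarded iteration requires a separate argument.

**Theorem 4.6 (Avoidance of the largest stratum).** Let $N>2p$, let $f$ be generic, and fix $\gamma$. The initial points for which all cluster points of $(U_n)$ in (2) lie in $E_1$ form a null set.

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.2(b)(iii).* The cluster set of $(U_n)$ is connected, because $U_{n+1}-U_n\to0$. Any cluster point in $E_0$ is an isolated stationary point, and is then the limit of $(U_n)$. Apply Fact 4.5 to this case and Theorem 4.6 to the case where the cluster set lies in $E_1$. ∎

In particular, for $N>2p$ and generic $f$, the iteration (2) solves Problem 1.1 from almost every initial point with $f(U_0)<\min f(E_2\cup\dots\cup E_p)$. This also fails for $N\le2p$. Indeed, for small $\tau$ in Theorem 3.2, all points near $U_*$ satisfy that inequality.

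## 5. Conclusion

For $N\le2p$, the singular-point issue is a failure of convergence and not only of speed, even though the singular-point set can have large codimension. For $N>2p$, a fixed center point with a safeguard at any sufficiently large radius solves generic problems from almost every initial point. It remains open whether, for $N>2p$ and generic costs, almost every unguarded orbit also avoids the strata $E_k$ with $k\ge2$.

## Appendix A. Proof of Proposition 2.2

(a) Let $K=\ker(u+J)$. The frame $u^\circ:=u(I_p-2a_ua_u^{\mathsf T})$ agrees with $J$ on $K$ and with $u$ on $K^\perp$. Since $(u+J)K^\perp\perp JK$, the matrix $u^\circ+J$ is injective. Thus $W_u$ is defined, and $\operatorname{Cay}(W_u)Ja_u=Ja_u$ gives $W_uJa_u=0$.

Conversely, every $k$-dimensional subspace $K$ and every $W\in Q$ vanishing on $JK$ determine a point of $E_k$ in this way. These pairs form a vector bundle over the Grassmannian, of total dimension

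$$k(p-k)+\tbinom{p-k}2+(p-k)q=\dim Q-kq-\tbinom k2.$$

The inverse mapping $u\mapsto(K,W_u)$ extends smoothly to nearby frames, by taking for $K$ the right singular subspace of the $k$ smallest singular values of $u+J$. The parametrization of $E_k$ is therefore an embedding.

(b) Put $Z=D_u\nu D_u^{\mathsf T}$. We have $D_u^{\mathsf T}W_uD_u=0$, so $ZW_uZ=0$. The matrix $Z$ is a sum of terms $s\wedge t$ with $t\in JK$, and $I-W_u$ fixes $JK$ pointwise. Hence the right side of (3) lies in $Q$. For $Y=\operatorname{Cay}(\nu)J_k$,

$$\operatorname{Cay}(Z)J=J(I_p-2a_ua_u^{\mathsf T})+D_u(Y+J_k)a_u^{\mathsf T},$$

and Lemma 2.1 gives (3). By density, $\Theta$ takes all its values in $\mathrm{St}(p,N)$. If $Y$ is not of this form, then $(Y+J_k)x=0$ for some $x\ne0$, and $(\Theta(u,Y)+J)a_ux=0$.

Suppose that the derivative of $\Theta$ at $(u,-J_k)$ annihilates $(\dot u,\dot Y)$. Differentiating $(u+J)a_u=0$, we obtain

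$$\operatorname{Cay}(W_u)D_u\dot Y=-\dot ua_u=(u+J)\dot a_u.$$

Each column of this matrix is $(u+J)x$ for some $x\in K^\perp$. It is orthogonal to $ux=\operatorname{Cay}(W_u)Jx$, because $D_u^{\mathsf T}Jx=0$. Since $2\langle(u+J)x,ux\rangle=|(u+J)x|^2$, the column vanishes. Thus $\dot Y=0$ and $\dot u=0$. The dimensions agree, so $\Theta$ is a local diffeomorphism.

(c) Near $U_*$, formula (3) gives $1+\|\nu\|=O(\|V\|)$. Its derivative in $u$, with $\nu$ fixed, is therefore $O(\|V\|)$. Hence $\partial_u(f\circ\Theta)=O(\|V\|\,\|\nabla F(V)\|)$. Passing to the limit proves the claim. ∎

## Appendix B. Proof of Proposition 3.1

Put $\phi:=F-f(U_*)$ and $\psi:=r\phi$. Control functions of this type, a cost multiplied by a power of the radius, are used in [9]. By (6),

$$\psi=r\big(\tilde f(w,0)-f(U_*)\big)+h(\theta)+O(\delta). \tag{11}$$

**(I) Construction of the set.** Choose a closed spherical cap $\mathcal C$ about $\theta_*$ on which $h\ge h_*$ and in which $\theta_*$ is the only critical point of $h$ on the sphere. Choose $\eta>0$ with $h\ge h_*+4\eta$ on $\partial\mathcal C$. For $q=1$, take $\mathcal C=\{\theta_*\}$.

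For a small $\delta_0$ and some $c>0$, (11) gives $\psi\ge h_*/2+cr|w|^2$ whenever $\delta\le\delta_0$ and $\theta\in\mathcal C$. Define

$$\mathcal T=\mathcal T_f:=\{V\mid\delta<\delta_0,\ \theta\in\operatorname{int}\mathcal C,\ \psi<h_*+2\eta,\ \phi<\phi_0\}.$$

On its closure in $Q$, we have $\phi>0$, $r\ge h_*/(2\phi_0)$ and $\delta=O(r^{-1/2})$. For small $\phi_0$, the closure therefore satisfies $\delta<\delta_0$ and $h(\theta)\le h_*+3\eta$. Consequently, every boundary point of $\mathcal T$ has $\psi=h_*+2\eta$ or $\phi=\phi_0$. Statement (c) follows from (11), and shows that $\mathcal T\neq\emptyset$.

We claim that, for some $c_0\in(0,1)$ and all small $\phi_0$,

$$V\in\mathcal T,\quad\psi\ge h_*+\eta\quad\Longrightarrow\quad r^2\|g\|\ge(1+c_0)\psi. \tag{12}$$

We may assume $r^2\|g\|\le2\psi$. Then (8) gives $\delta=O(1/r)$, and (11) gives $\psi=h(\theta)+O(1/r)$. So $\theta$ lies in the compact part of $\mathcal C$ where $h\ge h_*+\eta/2$. There the radial derivative of $h$ is $-h$, and its spherical gradient does not vanish. Hence $\|\nabla h\|\ge(1+2c_0)h$ there for some $c_0\in(0,1)$. The first part of (8) now gives (12).

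**(II) Proof of (a).** Choose $\gamma_0$ with $1-2\Lambda\gamma_0\ge1/(1+c_0)$, and take $\phi_0<\eta/\sqrt p$. Let $V\in\mathcal T$, and suppose that $V-sg$ first meets $\partial\mathcal T$ at some $s\le\gamma$. The descent lemma gives

$$0<\phi(V-sg)\le\phi-\frac{s\|g\|^2}{1+c_0}<\phi_0.$$

Multiplying by $\|V-sg\|\le r+s\|g\|$, we obtain

$$\psi(V-sg)\le\psi+s\|g\|\left(\phi-\frac{r\|g\|}{1+c_0}\right).$$

If $\psi\ge h_*+\eta$, the last term is nonpositive by (12). Otherwise it is at most $\sqrt p\,\phi_0<\eta$. In both cases $\psi(V-sg)<h_*+2\eta$, a contradiction.

Thus the orbit stays in $\mathcal T$. There $r^2\|g\|\ge h_*/2$ by (8), while $g\to0$ along the orbit. Hence $r\to\infty$, $\delta\to0$ and $U_n\to U_*$.

**(III) Proof of (b).** Consider the open set

$$\mathcal T^R:=\{V\in\mathcal T\mid\phi+\chi(r-R)<(h_*+\eta)/R\}.$$

For large $R$, it contains the point of norm $R$ on the ray $W+\mathbb R_+\theta_*$. On its closure we have $r\le R+1$, so $\psi<h_*+2\eta$ and $\phi<\phi_0$. The closure is therefore a compact subset of $\mathcal T$.

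A minimizer of $F$ over $\overline{\mathcal T^R}\cap\mathcal B_R$ lies in $\mathcal T^R$, and is a local minimizer over $\mathcal B_R$. Moreover, $\mathcal T^R$ is a union of components of a strict sublevel set of $F_R$. Since $F_R$ does not exceed its initial value along the segment of a gradient step, guarded gradient descent preserves $\mathcal T^R$.

Finally, $r=\psi/\phi\ge Rh_*/(2h_*+2\eta)$ on $\mathcal T^R$. Its image thus shrinks to the non-stationary point $U_*$ as $R\to\infty$.

**(IV) Proof of (d).** By the implicit function theorem, $U_*$, $h$ and $\theta_*$ persist and depend continuously on $f$. The cap $\mathcal C$ can be moved with them. All estimates above use only $C^2$ bounds for $f$, the two nondegeneracy conditions, and $h_*>0$. Hence the same $\eta,\delta_0,\phi_0,\gamma_0$ serve on a neighborhood of $f$. The inequalities defining $\mathcal T_f$ are strict and continuous in $(f,V)$. ∎

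## Appendix C. Proof of Theorem 4.1

Put $G=(I+V)^{-1}$ and $P=B^{\mathsf T}B$. We have $G=\operatorname{Cay}(V)G^{\mathsf T}$ and

$$\frac{d}{dt}\Big|_{0}\Phi^{-1}(V+t\Delta)=-2G\Delta GJ,\qquad\frac{d^2}{dt^2}\Big|_{0}\Phi^{-1}(V+t\Delta)=4G\Delta G\Delta GJ. \tag{13}$$

Let $X_1$ and $X_2$ be the upper and lower blocks of $X:=\operatorname{Cay}(V)^{\mathsf T}\nabla f(U)$. Then $\|X_2\|=\|(I-UU^{\mathsf T})\nabla f(U)\|$.

**(I) The first-order condition.** With $\Omega:=XJ^{\mathsf T}-JX^{\mathsf T}$, formula (13) gives $DF(V)[\Delta]=-\langle G\Omega G^{\mathsf T},\Delta\rangle$. By (10), there is a skew-symmetric $Z\in\mathbb R^{q\times q}$ such that

$$\Omega=\lambda(I+V)\big(V+\operatorname{diag}(0,Z)\big)(I-V).$$

The lower right block of $\Omega$ vanishes, which forces $Z=-BAB^{\mathsf T}$. The other blocks give

$$X_1-X_1^{\mathsf T}=\lambda(A-A^3+AP+PA-PAP), \tag{14}$$

$$X_2=\lambda B(I_p-A^2+P+AP). \tag{15}$$

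**(II) The second-order condition.** Since $q>p$, there is a unit vector $\omega\in\mathbb R^q$ with $B^{\mathsf T}\omega=0$. It satisfies $G\hat\omega=G^{\mathsf T}\hat\omega=\hat\omega$. For a unit vector $x\in\mathbb R^p$, take

$$\Delta:=\hat\omega\wedge JM^{\mathsf T}x.$$

Then $\Delta\in Q$, $\Delta\perp V$ and $\|\Delta\|^2=2|M^{\mathsf T}x|^2$. Formula (1), applied to $V$ and $-V$, gives $J^{\mathsf T}GJ=M^{-1}$ and $G^{\mathsf T}JM^{\mathsf T}x=(x,Bx)$. Hence the two derivatives in (13) are

$$-2\hat\omega x^{\mathsf T}\qquad\text{and}\qquad-4\operatorname{Cay}(V)\begin{bmatrix}x\\Bx\end{bmatrix}x^{\mathsf T}.$$

Thus (10) implies

$$-2\lambda|M^{\mathsf T}x|^2\le4\Lambda-4\langle X_2x,Bx\rangle.$$

Let $x_1,\dots,x_p$ be an orthonormal eigenbasis of $P$, with eigenvalues $\beta_i\ge0$. Put $\alpha_i:=|Ax_i|$ and $\kappa:=\Lambda/\lambda\ge1$. By (15) and skew-symmetry,

$$\langle X_2x_i,Bx_i\rangle=\lambda\beta_i(1+\alpha_i^2+\beta_i),\qquad|M^{\mathsf T}x_i|^2=(1+\beta_i)^2+\alpha_i^2.$$

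We obtain the key inequality

$$\beta_i^2+(2\beta_i-1)\alpha_i^2\le1+2\kappa. \tag{16}$$

**(III) The estimates.** Write matrices in the basis $(x_i)$, let $\alpha:=\|A\|_2$, and let $\lesssim$ hide constants depending only on $p$. From (16) and (14),

$$\beta_i^2+(1+\beta_i)\alpha_i^2\lesssim\kappa+\alpha^2,\qquad\big|(1+\beta_i+\beta_j-\beta_i\beta_j)A_{ij}-(A^3)_{ij}\big|\le2\kappa. \tag{17}$$

Suppose $\alpha\ge1$, and choose $i,j$ with $|(A^3)_{ij}|\ge\alpha^3/p$. Since $|(A^3)_{ij}|\le\alpha_i\alpha\alpha_j$, both $\alpha_i$ and $\alpha_j$ are at least $\alpha/p$. The first part of (17) shows that $1+\beta_i$ and $1+\beta_j$ are $\lesssim1+\kappa/\alpha^2$. The second part then gives

$$\alpha^3\lesssim\kappa+\alpha+\kappa^2/\alpha^3.$$

Hence $\alpha\lesssim\kappa^{1/3}$, and this is also true if $\alpha<1$.

Returning to (17), we find for all $i,j$ that

$$\beta_i\lesssim\kappa^{1/2},\qquad\beta_i\alpha_i^2\lesssim\kappa,\qquad\beta_j|A_{ij}|\lesssim\kappa^{3/4},\qquad\beta_i\beta_j|A_{ij}|\lesssim\kappa.$$

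In particular, $\|V\|\lesssim\kappa^{1/3}$. Since $\|BA\|^2=\sum_i\beta_i\alpha_i^2$, we also have

$$\|B\|+\|BP\|\lesssim\kappa^{3/4},\qquad\|BA^2\|\lesssim\kappa^{5/6},\qquad\|BAP\|^2=\sum_{i,j}\beta_i\beta_j^2A_{ij}^2\lesssim\kappa^{7/4}.$$

By (15), $\|X_2\|\lesssim\lambda\kappa^{7/8}=\Lambda\kappa^{-1/8}$. ∎

## Appendix D. Proof of Theorem 4.6

We rescale at infinity and then show that the escaping orbits lie on Lipschitz graphs. Rescaling is used for saddle avoidance at finite critical points in [10], and a non-autonomous center-stable set theorem is given in [11]. Our system has three time scales, so we give the estimates directly.

**(I) An escaping orbit has a limiting direction.** Suppose that all cluster points of $(U_n)$ lie in $E_1$. Then $r_n:=\|V_n\|\to\infty$. Put $g_n:=\nabla F(V_n)$ and $\rho_n:=r_n\|g_n\|$. For every $\eta>0$,

$$\sum_{\rho_n\ge\eta}\frac{\|g_n\|}{r_n}\le\frac1\eta\sum_n\|g_n\|^2<\infty. \tag{18}$$

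Since $\log r_n$ is unbounded, $\liminf\rho_n=0$. By Proposition 2.2(c), limits of $U_n$ along subsequences with $\rho_n\to0$ are critical on $E_1$. They all have the same value. By Lemma 2.4, they equal one nondegenerate critical point $U_*$, and $d\ne0$ there.

Lemma 2.3 therefore applies whenever $n$ is large and $\rho_n$ is small. It gives

$$r_n^{-2}=O(\|g_n\|),\qquad\|V_n-\Pi V_n\|=O(\rho_nr_n).$$

Both bounds are trivial when $\rho_n$ is bounded below, so they hold for all large $n$. By (18), the total variation of $V_n/r_n$ over steps with $\rho_n\ge\eta$ is finite. As $\eta$ is arbitrary, $\|V_n-\Pi V_n\|=o(r_n)$.

Put $\xi_n:=\Pi V_n$. Then (6)–(8) give $\Pi g_n=\nabla h(\xi_n)+O(\rho_n\|g_n\|)$, again trivially so when $\rho_n$ is bounded below. Hence

$$\xi_{n+1}=\xi_n-\gamma\nabla h(\xi_n)+O(\|\xi_n\|\,\|g_n\|^2).$$

Set $\theta_n:=\xi_n/\|\xi_n\|$ and $\mu_n:=\gamma\|\xi_n\|^{-3}$, and write $\operatorname{grad}$ for the spherical gradient. Since $\mu_n^2=O(\|g_n\|^2)$,

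$$\theta_{n+1}=\theta_n-\mu_n\operatorname{grad}h(\theta_n)+O(\|g_n\|^2),$$

$$\|\xi_{n+1}\|^3=\big(1+O(\|g_n\|^2)\big)\|\xi_n\|^3+3\gamma h(\theta_n).$$

The second recursion and $r_n\to\infty$ give $\sum\mu_n=\infty$. The first gives $\sum\mu_n\|\operatorname{grad}h(\theta_n)\|^2<\infty$.

At a spherical critical point $\theta$, we have $\nabla h(\theta)=-h(\theta)\theta$, so $h(\theta)\ne0$. If $h(\theta)>0$, then $h(\theta)^{1/3}\theta$ is critical for $h+\frac12\|\cdot\|^2$. By Lemma 2.4(c), these points form a discrete semialgebraic set, which is finite. Since $h$ is odd, it has finitely many spherical critical points.

The sequence $(\theta_n)$ has a subsequence approaching this finite set, and its steps outside any neighborhood of the set have finite total length. It therefore converges to a critical point $\theta_*$. The second recursion gives $h_*:=h(\theta_*)>0$ and $\|\xi_n\|^3/n\to3\gamma h_*$. Thus

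$$\epsilon_nV_n\to\theta_*,\qquad\epsilon_n:=(3\gamma h_*n)^{-1/3}. \tag{19}$$

There are countably many pairs $(U_*,\theta_*)$, so we may fix one.

**(II) The limiting direction is unstable.** The operator

$$H_3:=\nabla^2h(\theta_*)+h_*I\quad\text{on }\mathcal N$$

is invertible by Lemma 2.4(c) and homogeneity. Write $\theta_*=Ly$. By (4) and $q\ge p+1$, there is a unit vector $\omega\perp y$ with $\Gamma\omega=\omega$. Differentiating $h+\frac{h_*}2\|\cdot\|^2$ twice along $L(y+s\omega)$ gives

$$\langle H_3L\omega,L\omega\rangle=2h_*(1-|y|^{-2})<0,$$

because $2|y|^2\le\|Ly\|^2=1$. So $H_3$ has a negative eigenvalue.

**(III) Coordinates at infinity.** Let

$$\Sigma:=\{s\wedge Jb\mid b\in\mathbb R^p\setminus\{0\},\ s\in\mathbb R^N\setminus\operatorname{ran}J\}\subset Q.$$

Its elements have rank two. Their block $B=yb^{\mathsf T}$ has rank one, and their block $A$ ranges over $\mathbb R^p\wedge b$. So $\Sigma$ is a smooth cone. It contains every $L_uy$ with $y\ne0$.

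For $\sigma\in\Sigma$, let $P_\epsilon$ be the identity on $\ker\sigma$ and multiplication by $\epsilon$ on $\operatorname{ran}\sigma$. For $Z\in Q$,

$$(I+Z+\sigma/\epsilon)^{-1}=\big(P_\epsilon(I+Z)+\sigma\big)^{-1}P_\epsilon.$$

The matrix $P_0(I+Z)+\sigma$ is invertible: a null vector $t$ must lie in $\ker\sigma$ and satisfy $|t|^2=t^{\mathsf T}(I+Z)t=0$. Hence $\mathcal U(\epsilon,\sigma,Z):=\Phi^{-1}(Z+\sigma/\epsilon)$ extends smoothly to $\epsilon=0$. The extension has three properties:

1. $\mathcal U(0,\sigma,Z)$ is a singular point, because $P_0Jb=0$.
2. $\mathcal U(0,L_uy,W_u)=u$, by (3).
3. $\mathcal U(0,\sigma,Z)$ is unchanged when a vector of $T_\sigma\Sigma$ is added to $Z$. This follows by letting $\epsilon\to0$ in $\mathcal U(\epsilon,\sigma_\epsilon,Z)=\mathcal U(\epsilon,\sigma,Z+(\sigma_\epsilon-\sigma)/\epsilon)$, for a curve $\sigma_\epsilon$ in $\Sigma$ through $\sigma$.

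Near $\theta_*$, use as coordinates on $\Sigma$ the orthogonal projections $x_2$ and $x_3$ of $\sigma-\theta_*$ onto $T_{\theta_*}\Sigma\cap\mathcal N^\perp$ and $\mathcal N$. Note that $\sigma=\theta_*+x_3$ when $x_2=0$. Let $x_1$ be the coordinates of a vector $v\perp T_\sigma\Sigma$ in a smooth orthonormal frame that is constant along rays. Put $x':=(x_1,x_2)$ and $x:=(x',x_3)$. For small $\epsilon>0$,

$$V=W+\sigma/\epsilon+v$$

defines tubular coordinates $x$ on an open subset of $Q$. Write $F(V)=\mathcal G(\epsilon,x)$. The function $\mathcal G$ is smooth up to $\epsilon=0$.

By properties 1 and 2, the mapping $\mathfrak u(x):=\mathcal U(0,\sigma,W+v)$ takes values in $E_1$ near $x=0$, and equals $U_*$ when $x'=0$. It has a smooth local right inverse: with $\theta_*=Ly$, take $\sigma=L_uy$ and let $v$ be the normal component of $W_u-W$. Since $x'$ has dimension $\dim Q-q=\dim E_1$, the derivative $\partial_{x'}\mathfrak u(0)$ is an isomorphism.

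Let $\mathcal R$ denote any smooth function vanishing to second order on $\{\epsilon=0,\ x'=0\}$. Since $U_*$ is critical on $E_1$, (6) gives

$$\mathcal G=f(U_*)+\epsilon h(\theta_*+x_3)+\mathcal R, \tag{20}$$

and $H:=\partial_{x'}^2\mathcal G(0,0)$ is invertible.

For generic $f$, the block $H_{11}$ is also invertible. Indeed, it is the Hessian of $f|_{E_1}$ on the range of $\partial_{x_1}\mathfrak u(0)$, a subspace depending only on $(U_*,\theta_*)$. The substitution $X\mapsto X-su$ in the proof of Lemma 2.4 leaves $d$, and hence the finitely many possible $\theta_*$, unchanged. It makes all these restricted Hessians nondegenerate except for finitely many $s$. We include this condition in the genericity of $f$.

By (19), $V_n$ has coordinates $x_n$ relative to $\epsilon_n$ for large $n$, and $(x_{2,n},x_{3,n})\to0$. Moreover, $|x_{1,n}|=\operatorname{dist}(V_n-W,\Sigma)$. This distance changes by at most $\gamma\|g_n\|$ per step. Along a subsequence with $\rho_n\to0$, it is at most $\|W_u-W\|\to0$.

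On each small annulus $\eta\le|x_1|\le2\eta$, the invertibility of $H_{11}$ bounds $\|g\|\ge|\partial_{x_1}\mathcal G|$ away from zero for large $n$. Since $g_n\to0$, the orbit eventually neither visits nor crosses this annulus. Hence $x_n\to0$.

**(IV) The iteration in these coordinates.** Write $g=g^\perp+\epsilon\zeta$, where $g^\perp$ is normal and $\zeta$ is tangent to $\Sigma$ at $\sigma$. The coordinates of $g^\perp$ are $\partial_{x_1}\mathcal G$. For $j=2,3$, the chain rule gives

$$\langle\zeta,\partial_{x_j}\sigma+\epsilon\,\partial_{x_j}v\rangle=\partial_{x_j}\mathcal G-\langle g^\perp,\partial_{x_j}v\rangle.$$

So $\zeta$ is smooth up to $\epsilon=0$. The quantities $g^\perp$, $\zeta$, $\partial_{x_j}v$ and $\partial_{x_3}\sigma-\mathrm{id}_{\mathcal N}$ all vanish on $\{\epsilon=0,\ x'=0\}$. With (20), this gives

$$\langle\zeta,\partial_{x_2}\sigma\rangle=\partial_{x_2}\mathcal G+\mathcal R,\qquad\Pi\zeta=\epsilon\nabla h(\theta_*+x_3)+\mathcal R.$$

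After one step,

$$\epsilon(V-\gamma g-W)=\sigma+\epsilon(v-\gamma g^\perp)-\gamma\epsilon^2\zeta.$$

The middle term is normal to $\Sigma$ and does not move the base point. At distance $O(\epsilon)$ from $\sigma$, the derivative of the nearest-point projection onto $\Sigma$ is the tangent projection at $\sigma$ plus $O(\epsilon)$. Hence the new base point is $\sigma-\gamma\epsilon^2(\zeta+\mathcal R)$, and the new normal coordinate is $x_1-\gamma\partial_{x_1}\mathcal G+\mathcal R$.

Passing from $\epsilon_n$ to $\epsilon_{n+1}$ multiplies the base point by $(1+3\gamma h_*\epsilon_n^3)^{-1/3}$. Altogether,

$$x'_{n+1}=x'_n-\gamma\operatorname{diag}(I,\epsilon_n^2I)\,\Psi(\epsilon_n,x_n), \tag{21}$$

$$x_{3,n+1}=x_{3,n}-\gamma\epsilon_n^3\Big(\nabla h(\theta_*+x_{3,n})+h_*(\theta_*+x_{3,n})+\mathcal R(\epsilon_n,x_n)/\epsilon_n\Big). \tag{22}$$

Here $\Psi$ is smooth, vanishes on $\{\epsilon=0,\ x'=0\}$, and satisfies $\partial_{x'}\Psi(0,0)=H$.

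**(V) Two linear estimates.** Write $\|s\|_\infty:=\sup_{n\ge m}|s_n|$. From now on, $\lesssim$ hides constants independent of $m$.

Let $K$ be symmetric and invertible, and let $\mu_n>0$ satisfy $\mu_n\|K\|_2\le1$ and $\sum\mu_n=\infty$. Every bounded solution of $s_{n+1}=s_n-\mu_n(Ks_n+t_n)$ satisfies

$$\|s\|_\infty\lesssim|s_m^+|+\|t\|_\infty, \tag{23}$$

where $s^+$ is the component in the positive eigenspace of $K$. To see this, consider a scalar component with eigenvalue $\beta$. If $\beta>0$, induction gives $|s_n|\le\max(|s_m|,\|t\|_\infty/\beta)$. If $\beta<0$, a positive value of $|s_n|-\|t\|_\infty/|\beta|$ would grow by a factor at least $1+\mu_n|\beta|$ at every later step, contradicting boundedness.

Next, for large $m$, every bounded solution of

$$s_{n+1}=s_n-\gamma\operatorname{diag}(I,\epsilon_n^2I)(Hs_n+t_n)$$

satisfies

$$\|s\|_\infty\lesssim|s_m|+\|t\|_\infty. \tag{24}$$

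Indeed, write $s=(s^{(1)},s^{(2)})$ and $\tilde s:=s^{(1)}+H_{11}^{-1}H_{12}s^{(2)}$. Since $x_1$ is an isometric coordinate, $\gamma\|H_{11}\|_2\le4\Lambda\gamma<1$. Applying (23) with $K=H_{11}$ gives

$$\|\tilde s\|_\infty\lesssim|s_m|+\|t\|_\infty+\epsilon_m^2\|s\|_\infty.$$

Applying it with the Schur complement $K=H_{22}-H_{21}H_{11}^{-1}H_{12}$ gives

$$\|s^{(2)}\|_\infty\lesssim|s_m|+\|t\|_\infty+\|\tilde s\|_\infty.$$

These two bounds imply (24).

**(VI) The escaping orbits form a null set.** We first show $x'_n=O(\epsilon_n)$. For $\eta>0$, the sequence $s_n:=x'_n/\max(\epsilon_n,\eta)$ is bounded. Consecutive weights have ratio $1+O(\epsilon_n^3)$. By (21), $s_n$ therefore satisfies the recursion preceding (24), with

$$|t_n|\lesssim1+(|x_n|+\epsilon_n)|s_n|$$

uniformly in $\eta$. Since $x_n\to0$, for large $m$ we obtain $\|s\|_\infty\lesssim1+|x'_m|/\epsilon_m$. Letting $\eta\to0$ proves the claim.

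Now fix $\ell\in\mathbb N$, and consider the orbits satisfying

$$|x_n|\le\eta,\qquad|x'_n|\le\ell\epsilon_n\qquad(n\ge m). \tag{25}$$

Let $s=(s',s_3)$ be the difference of two such orbits. The region (25) is convex. On it, $\partial_{x'}\mathcal R=O(\ell\epsilon_n)$ and $\partial_{x_3}\mathcal R=O(\ell^2\epsilon_n^2)$. Subtracting the recursions (21) and (22), and applying (24) and (23) with $K=H_3$, gives

$$\|s'\|_\infty\lesssim|s'_m|+(\eta+\epsilon_m)\|s\|_\infty,$$

$$\|s_3\|_\infty\lesssim|s_{3,m}^+|+\ell\|s'\|_\infty+(\eta+\ell^2\epsilon_m)\|s_3\|_\infty.$$

Choose $\eta=\eta_\ell$ small. For all sufficiently large $m$, it follows that

$$|s_m|\le c_\ell\big(|s'_m|+|s^+_{3,m}|\big).$$

Thus the values $x_m$ of the orbits satisfying (25) lie on a Lipschitz graph over the coordinates $(x',x_3^+)$. By (II), this graph has positive codimension, so it is null.

The mapping $x_m\mapsto V_m$ and the gradient step are diffeomorphisms. The corresponding initial points therefore form a null set. Every orbit under consideration satisfies (25) for some $(U_*,\theta_*,\ell)$ and all large $m$. A countable union completes the proof. ∎
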